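\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\vol}{\operatorname{vol}}

\title{Expressive power acts as trimming: \\ the functional breakdown point of deep networks \\ under subcritical variation regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study determines how the size of a neural network affects its resistance to outliers. We consider near-minimizers of the trimmed loss, retaining $h$ of $n$ samples, plus the $q$th power variation of the $k$th derivatives. We assume $k\ge1$, $q>1$, that every coordinate is penalized, and that $kq$ is smaller than the covariate dimension. Let $c=\lfloor kq\rfloor+1$. For a sigmoid network with $W$ parameters and almost every design, the breakdown point in the Sobolev norm, against contamination without tied covariates, is
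\[
\frac1n\Big(\min\Big\{n-h+\frac Wc,\ h-\frac Wc\Big\}\Big)_++o(1)
\]
as depth, width and sample size grow. Thus every $c$ parameters have the effect of trimming one more sample. In particular, regularized least squares with no trimming reaches the breakdown point $1/2$ at $W=cn/2$. The mechanism is that the network absorbs outliers in spikes of negligible variation. We prove that no model built from semialgebraic functions and exponentials can place arbitrary spikes with fewer than $c$ parameters per spike, and that deep and wide sigmoid networks attain this limit. For a piecewise polynomial sigmoid, bounded inliers and a smooth regression function, we also prove that suitably tuned regularized least squares is consistent under $o(n/\log n)$ outliers of arbitrary size.
\end{abstract}

\section{Introduction}

Deep neural networks can fit almost any finite dataset, including the samples that should not be fitted. Their expressive power is therefore commonly regarded as an obstacle to robustness. Classical robust statistics says little about the size of this obstacle, because its sharp results concern models that are linear in their parameters.

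\citet{OY} approached the problem by combining the trimmed loss of \citet{Rou} with higher-order variation regularization (HOVR), which penalizes the $L^q$ norm of the $k$th derivatives of the prediction function. They measured breakdown by the variation of the fitted function, and proved that it stays bounded under $n-h$ outliers when $h$ of the $n$ samples are retained. This bound is the same for a straight line as for a very large network. It thus leaves open the question that motivates their method: how does the breakdown point depend on the expressive power of the model?

This study answers the question in the \emph{subcritical} case $kq<J$, where $J$ is the covariate dimension. For the usual penalty $\int|\nabla f|^2$, this means every dimension $J\ge3$. In this case, a sufficiently narrow spike has negligible variation, however tall it is. A deep network can spend some of its parameters on a spike through an outlier, after which the outlier no longer pulls on the rest of the fit. The sample has in effect been trimmed. The network can do the same to an inlier, so this ability helps up to a point and harms beyond it.

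To quantify the effect, we define the \emph{spike capacity} of a model as the number of arbitrary samples that it can absorb in this way. Our central result (Theorem~\ref{thm:capacity}) identifies the price of a spike as
\[
c=\lfloor kq\rfloor+1\quad\text{parameters}.
\]
No model built from semialgebraic functions and exponentials does better, and the ordinary sigmoid multi-layer perceptron attains this price as its depth and width grow. The price does not depend on $J$.

The breakdown point follows (Theorem~\ref{thm:breakdown} and Corollary~\ref{cor:main}). For almost every design, and contamination without tied covariates, a deep and wide network with $W$ parameters has asymptotically the breakdown point of a least trimmed squares location estimator that retains $h-W/c$ samples. With no trimming at all, the breakdown point rises linearly in $W$ to $1/2$ and then falls linearly to $0$. The absorption of outliers is also compatible with learning: Theorem~\ref{thm:consistency} gives networks for which regularized least squares is consistent under $o(n/\log n)$ unbounded outliers.

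Like the robustness theorem of \citet{OY}, these results concern global optimization of the objective. We do not claim that a gradient method finds the spikes.

\subsection{Related works}

We discuss earlier works on the two concepts that this study connects.

\subsubsection*{Works related to breakdown points}

The bound of \citet{OY}, which extends an argument of \citet{ACG}, is the closest result to ours. Breakdown of a fitted function goes back to \citet{SR} and \citet{SW}. When it is measured by individual fitted values, least squares with an unbounded model is broken by one outlier \citep{SR}; see \citet{GJ} for neural networks. Our results agree with this, since the fitted value at an absorbed outlier does diverge. We measure the function in an integral norm, as \citet{OY} do. \citet{MAM} prove consistency of least squares smoothing splines under $o(n)$ corrupted responses, assuming that the corrupted values are bounded.

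It is known that trimming can be expressed by giving each sample its own shift parameter and making the shifts sparse \citep{SO,MG}. \citet{YZQM} over-parameterize such shifts. In those works the shifts are added to the model by hand. Here an unmodified network produces them.

\subsubsection*{Works related to spikes and memorization}

\citet{NSZ} showed that the gradient penalty degenerates to spikes when it is minimized over all functions in high dimension. Spikes also explain benign overfitting in fixed dimension \citep{HHLS}. These works do not count the spikes available to a given architecture.

Networks can memorize a number of samples proportional to their number of parameters \citep{Baum,Huang,YSJ}. We take from \citet{Huang} and \citet{YSJ} the idea of storing one group of samples in each unit of a later layer. To obtain the sharp constant, we make each unit serve both as storage and as a feature for the next layer. Our upper bound is a dimension count in the spirit of \citet{Son}. Since spikes exist only in a limit, it is applied to Hausdorff limits of level sets \citep{LS,vdD05}.

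\section{Regularized NN Training and Its Breakdown}

We describe the models in Section~\ref{subsec:NN}, the objective in Section~\ref{subsec:loss}, and the breakdown point in Section~\ref{subsec:FBP}.

\subsection{Neural network}\label{subsec:NN}

Let $\Omega=[0,1]^J$, and let $Z=\{(x_i,y_i)\}_{i=1}^n\subset\Omega\times\R$ be the inlier dataset. By an MLP we mean a fully connected network with $Q$ hidden layers of width $L$, activation $\sigma(z)=1/(1+e^{-z})$, an affine output, and unrestricted weights. It has
\[
W=(Q-1)L^2+(J+Q+1)L+1
\]
parameters. The hyperbolic tangent gives the same class of functions. Our upper bounds hold for a much larger class of models.

\begin{definition}
A model $\mathcal F=\{f_\theta:\theta\in\R^W\}\subset C^k(\Omega)$ is \emph{elementary} if $(\theta,x)\mapsto f_\theta(x)$ is a finite composition of semialgebraic functions and $\exp$, and if $af+b\in\mathcal F$ for all $f\in\mathcal F$ and $a,b\in\R$.
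\end{definition}

Examples are MLPs, their convolutional and residual variants, softmax attention networks with sigmoid units, and Gaussian radial basis networks, each with an affine output.

\subsection{Trimmed loss and HOVR}\label{subsec:loss}

Following \citet{OY}, we consider the objective
\begin{equation}\label{eq:objective}
\mathcal L(f)=\min_{|I|=h}\frac1{2n}\sum_{i\in I}\{y_i-f(x_i)\}^2+\lambda C_{k,q}(f),
\qquad
C_{k,q}(f)=\sum_{\bs i}w_{\bs i}\int_\Omega|\partial_{i_1}\cdots\partial_{i_k}f|^q\diff x,
\end{equation}
where $I\subset\{1,\dots,n\}$, $1\le h\le n$, $\lambda>0$ and $w_{\bs i}\ge0$. The choice $h=n$ is regularized least squares. The following assumption is in force throughout.

\begin{assumption}\label{as}
We have $k\ge1$, $q>1$, $kq<J$, and $w_{(j,\dots,j)}>0$ for $j=1,\dots,J$.
\end{assumption}

We put $c=\lfloor kq\rfloor+1$, so that $2\le c\le J$. We write $\|\cdot\|_{k,q}$ for the norm of the Sobolev space $W^{k,q}(\Omega)$. The null space $\mathcal P$ of $C_{k,q}$ consists of polynomials and contains the constants. Its dimension is $D\le k^J$.

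\subsection{Functional breakdown point}\label{subsec:FBP}

The infimum of \eqref{eq:objective} need not be attained (see Section~\ref{subsec:benchmark}). We therefore fix $\eta>0$ and call $\hat f\in\mathcal F$ an \emph{$\eta$-minimizer} if $\mathcal L(\hat f)\le\inf_{\mathcal F}\mathcal L+\eta$.

\begin{definition}\label{def:FBP}
Let $\widetilde Z^{(m)}$ range over the datasets with pairwise distinct covariates that are obtained by replacing at most $m$ samples of $Z$ by points of $\Omega\times\R$. The \emph{functional breakdown point} is
\[
\mathcal E(\mathcal F,Z)=\min\Big\{\frac mn\ \Big|\ m\ge0,\ \sup_{\widetilde Z^{(m)}}\sup_{\hat f}\|\hat f\|_{k,q}=\infty\Big\},
\]
where $\hat f$ ranges over the $\eta$-minimizers for $\widetilde Z^{(m)}$.
\end{definition}

This definition monitors the variations of orders $0$ and $k$ together. Monitoring $C_{k,q}$ alone would overlook a fit that diverges by a constant. Outliers may lie arbitrarily close to other samples, and only exact ties are excluded.

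\section{Expressive Power as Trimming}

Section~\ref{subsec:capacity} counts the spikes that a model can form, and Section~\ref{subsec:main} derives the breakdown point. Section~\ref{subsec:consistency} treats consistency. Section~\ref{subsec:benchmark} applies the results to a network used in practice.

\subsection{Spike capacity}\label{subsec:capacity}

\begin{definition}
The \emph{spike capacity} $s=s(\mathcal F)$ is the largest integer with the following property. For every finite $X\subset\Omega$, every $a:X\to\R$ with at most $s$ nonzero values, and every $\varepsilon>0$, some $f\in\mathcal F$ satisfies
\[
\|f\|_{k,q}<\varepsilon\quad\text{and}\quad\max_{x\in X}|f(x)-a(x)|<\varepsilon.
\]
\end{definition}

\begin{theorem}\label{thm:capacity}
Suppose that Assumption~\ref{as} holds.
\begin{enumerate}[(i)]
\item Every elementary model with $W$ parameters has $s\le W/c$.
\item An MLP with $Q\ge4$ and $L\ge3c+2$ has $s\ge(Q-3)(L-3c-1)^2/c$.
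\item An MLP with $Q\ge2$ has $s\ge(L-1)\lfloor L/(2c)\rfloor$.
\end{enumerate}
In particular, $s=(1+o(1))W/c$ for MLPs as $Q,L\to\infty$ with $J,k,q$ fixed.
\end{theorem}

See Supplements~\ref{supp:upper} and~\ref{supp:lower} for the proof. One might expect a spike to need $J+1$ parameters, for its position and height. Two observations reduce this number to $c$. First, a ridge of width $\delta$ along a set of codimension $c$ already has variation of order $\delta^{c-kq}\to0$, and passing such a set through a point imposes only $c$ conditions. Second, the height at the point can be adjusted by moving the ridge by $O(\delta)$, which needs no further parameter.

\subsection{Breakdown point}\label{subsec:main}

\begin{theorem}\label{thm:breakdown}
Suppose that Assumption~\ref{as} holds. Let $\mathcal F$ be an elementary model with $W$ parameters and spike capacity $s$, and let $\lambda,\eta>0$.
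\begin{enumerate}[(i)]
\item For every $Z$ and $m\le n-h+s$, every $\eta$-minimizer for every $\widetilde Z^{(m)}$ satisfies
\[
\lambda C_{k,q}(\hat f)\le\mathcal L(\hat f)\le\frac1{2n}\sum_{i=1}^ny_i^2+\eta,
\]
where the $y_i$ are the responses of $Z$.
\item For Lebesgue-almost every $(x_1,\dots,x_n)\in\Omega^n$ and all responses,
\[
\min\Big\{n-h+s,\ h-D-\Big\lfloor\frac{W+D}c\Big\rfloor\Big\}+1
\ \le\ n\,\mathcal E(\mathcal F,Z)\ \le\
\min\Big\{n-h+\Big\lfloor\frac Wc\Big\rfloor+1,\ (h-s)_+\Big\}.
\]
The upper bound uses only contamination of the responses.
\end{enumerate}
\end{theorem}

See Supplement~\ref{supp:breakdown} for the proof. Part (i) extends the guarantee of \citet{OY} from $n-h$ to $n-h+s$ outliers. For MLPs, Theorem~\ref{thm:capacity} makes the two sides of (ii) differ by $o(W)+O(1)$, and $\mathcal E=0$ once $s\ge h$. This gives our main formula.

\begin{corollary}\label{cor:main}
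Fix $J,k,q$ and the weights $w_{\bs i}$ as in Assumption~\ref{as}. For MLPs with $Q,L,n\to\infty$, almost every design and all responses,
\[
\mathcal E(\mathcal F,Z)=\frac1n\Big(\min\Big\{n-h+\frac Wc,\ h-\frac Wc\Big\}\Big)_++o(1),
\]
uniformly in $h$, $\lambda$ and $\eta$.
\end{corollary}

For $W\le cn/2$, the best number of samples to retain is therefore $h\approx n/2+W/c$, in place of the classical $h\approx n/2$. For instance, take the penalty $\int|\nabla f|^2$ with $J\ge3$, so that $c=3$, and take $h=n$. The limiting breakdown point is $1/3$ at $W=n$, it is $1/2$ at $W=3n/2$, and it is $0$ from $W=3n$ on.

Two restrictions are essential. If $kq>J$, the Sobolev embedding rules out spikes, and the argument in Supplement~\ref{supp:breakdown} gives $\mathcal E\le(n-h+1)/n$ for networks of every size. If ties were allowed and $h=n$, an outlier $(x_i,2M-y_i)$ would make the value $M$ optimal at the inlier $x_i$. About $(n-s)/2$ such outliers would then cause breakdown.

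\subsection{Consistency of least squares}\label{subsec:consistency}

A positive breakdown point asserts only boundedness. We now show that absorbing the outliers can also lead to the right answer. We use an activation for which a nearly linear pseudo-dimension bound is available: let $\varsigma$ be a nondecreasing $C^k$ function with finitely many polynomial pieces, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

\begin{theorem}\label{thm:consistency}
Suppose that Assumption~\ref{as} holds. Let the inliers be i.i.d., with $|y_i|\le B$, a covariate density bounded away from zero, and $f_*=\mathbb E[y\mid x=\cdot\,]\in C^k(\Omega)$. Take $h=n$, and use the network with activation $\varsigma$ and two hidden layers of widths $L_n$ and $3$, where $L_n\to\infty$ and $L_n\log L_n=o(n)$. There is a sequence $\rho_n\to0$ such that, whenever $\rho_n\le\lambda_n\to0$ and $0<\eta_n\le\lambda_n$,
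\[
\sup\|\hat f-f_*\|_{L^q(\Omega)}\to0\quad\text{in probability}.
\]
The supremum is over all replacements of at most $L_n/(4c)$ samples, ties allowed, and all resulting $\eta_n$-minimizers.
\end{theorem}

See Supplement~\ref{supp:consistency} for the proof. Any number $m=o(n/\log n)$ of outliers is covered by a suitable $L_n$. The estimator uses the squared loss, and it bounds neither the responses, the weights nor the output.

\subsection{A network used in practice}\label{subsec:benchmark}

The benchmark experiments of \citet{OY} use $Q=3$, $L=100$, $q=2$, $J\in\{3,5\}$ and at most $414$ samples. Theorem~\ref{thm:capacity}(iii) gives $s\ge1584$ for $k=1$, and $s\ge990$ for $k=2$ and $J=5$. In these configurations, the infimum of \eqref{eq:objective} is zero for every dataset of that size with distinct covariates. It is approached by networks arbitrarily close to any given constant in $\|\cdot\|_{k,q}$. It is not attained unless $h$ samples lie on the graph of an element of $\mathcal P$. Global minimization of the objective therefore cannot explain good predictions in these configurations, and the optimizer must play a part.

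\section{Conclusion}

This study showed that, under subcritical variation regularization, $\lfloor kq\rfloor+1$ parameters of a deep and wide sigmoid network have the same effect on the functional breakdown point as one trimmed sample. No elementary model forms spikes more cheaply. Several questions remain. At a fixed depth $Q\ge2$, our bounds determine the capacity of wide MLPs only up to a constant factor. The bound on the variation in Theorem~\ref{thm:breakdown}(i) is explicit, but the bound on the full norm behind part (ii) comes from compactness and may be very large. Finally, the spikes require diverging weights, and we do not know when gradient methods form them.

\appendix
\bigskip
\noindent{\LARGE\bf Supplementary Materials}

\section{Cited Results}\label{supp:tools}

``Definable'' refers to the structure $\R_{\rm an,exp}$, which is o-minimal \citep{DMM}. Elementary models are definable. We use the monotonicity theorem, uniform finiteness and the dimension theory of definable sets \citep{vdD98}, together with the following facts.

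\begin{enumerate}[(F1)]
\item \emph{Coercivity.} Under Assumption~\ref{as}, $\inf_{P\in\mathcal P}\|f-P\|_{k,q}\le C\,C_{k,q}(f)^{1/q}$. This follows by Rellich's theorem from the inequality $\|f\|_{k,q}\le C(\|f\|_{L^q}+\sum_j\|\partial_j^kf\|_{L^q})$ of \citet{Smith}.
\item \emph{Hausdorff limits} \citep{LS,vdD05}. Consider a definable family of nonempty compact subsets of $\Omega$, indexed by a subset of $\R^p$. All Hausdorff limits of sequences in the family belong to one definable family whose index set has dimension at most $p$.
\item \emph{Valuation inequality} \citep{DMM,vdD97}. In an elementary extension of $\R_{\rm an}$, write $a\asymp b$ if $a/b$ and $b/a$ are both finite. Let $K\supset\R$ be closed under $\R_{\rm an}$-definable functions, and let $K\langle z\rangle$ be the closure of $K\cup\{z\}$ under these functions. If $z>0$ is not $\asymp$ to an element of $K$, then every nonzero element of $K\langle z\rangle$ is $\asymp az^r$ for some $a\in K$ and $r\in\mathbb Q$.
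\end{enumerate}

\section{Detailed Proofs}

\subsection{Proof of Theorem~\ref{thm:capacity}(i)}\label{supp:upper}

We show that spikes concentrate on sets of codimension at least $c$, and then count dimensions. When $kq$ is an integer, general Sobolev functions can form spikes with a logarithmic profile in codimension $kq=c-1$. The first two lemmas exclude these for elementary models. The first uses the valuation method of \citet{DMM}.

\begin{lemma}\label{lem:log}
Let $\varphi(\theta,r)$ be a finite composition of semialgebraic functions and $\exp$. There is no sequence $\theta_j$ such that $\varphi(\theta_j,r)\to\log r$ for all $r\ge1$.
\end{lemma}

\begin{proof}
Suppose there is one, and let $\theta^*$ be its class in a nonprincipal ultrapower $\R^*$ of $\R_{\rm an,exp}$. In an elementary extension of $\R^*$, choose $\rho$ larger than every real number and smaller than every positive infinite element of $\R^*$. The set $\{r\ge1:|\varphi(\theta^*,r)-\log r|\le1\}$ is a finite union of points and intervals defined over $\R^*$, and it contains every real $r\ge1$. One of the intervals thus runs from a finite to an infinite endpoint. Hence
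\begin{equation}\label{eq:log}
|\varphi(\theta^*,\rho)-\log\rho|\le1.
\end{equation}

Call $b$ \emph{slow} if $|b|$ is infinite and $\log|b|/\log\rho$ is infinitesimal. Call a field $K\supset\R^*\cup\{\rho\}$ \emph{good} if it is closed under $\R_{\rm an}$-definable functions, has no slow element, and each of its nonzero elements is $\asymp\rho^re^w$ with $r\in\mathbb Q$ and $w,e^w\in K$.

The field $\R^*\langle\rho\rangle$ is good. Indeed, by (F3) its nonzero elements are $\asymp a\rho^r$ with $0<a\in\R^*$, and $\log a\in\R^*$. Either $a\asymp1$, or one of $a$ and $1/a$ exceeds every power of $\rho$. In none of these cases is $a\rho^r$ slow.

We claim that $K\langle e^u\rangle$ is good whenever $K$ is good and $u\in K$. Suppose first that $e^u$ is $\asymp$ to an element of $K$. Then $u-w-r\log\rho$ is finite for some $r,w$ as above. Since $u-w\in K$ is not slow, $r=0$. The exponential is $\R_{\rm an}$-definable on bounded intervals, so $e^u=e^we^{u-w}\in K$.

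Otherwise, (F3) shows that each nonzero $b\in K\langle e^u\rangle$ is $\asymp\rho^re^{w'}$, where $w'=w+r'u\in K$ with $r'\in\mathbb Q$, and $e^{w'}\in K\langle e^u\rangle$. If $b$ were slow, then $w'=\log|b|-r\log\rho+O(1)$ would be infinite and $O(\log\rho)$. It would thus be a slow element of $K$. This proves the claim.

Adjoining the exponentials in $\varphi$ one at a time, we find that $\varphi(\theta^*,\rho)$ lies in a good field. It is slow by \eqref{eq:log}, a contradiction.
\end{proof}

\begin{lemma}\label{lem:fiber}
Let $\mathcal G$ be an elementary model and put $\nu=c-1$. There is a constant $C$ such that $\sup|g|\le C\|g\|_{W^{k,q}([0,1]^\nu)}$ for every function $g$ obtained from a member of $\mathcal G$ by fixing $J-\nu$ coordinates.
\end{lemma}

\begin{proof}
For $x,x'\in[0,1]^\nu$, put $\varphi(r)=g(x+r(x'-x))$, and $\Phi(z)=\varphi(e^z)$ for $z\le0$. By o-minimality, $(-\infty,0]$ splits into a uniformly bounded number of points and intervals such that, on each interval, $\Phi'$ either vanishes or is monotone and of one sign.

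We claim that there is a $\Lambda$, depending only on $\mathcal G$, such that $|\Phi'|$ changes by a factor of at least $2$ across each subinterval of length $\Lambda$ of a piece where it does not vanish. If not, there are arbitrarily long intervals on which the factor is below $2$. Subdividing them, we obtain functions $\Phi_j$ and intervals $[z_j,z_j+\Lambda_j]$, with $\Lambda_j\to\infty$, on which the factor tends to $1$. With $r_j=e^{z_j}$, it follows that
\[
\frac{\varphi_j(r_jr)-\varphi_j(r_j)}{\Phi_j'(z_j)}\to\log r\qquad(r\ge1).
\]
This contradicts Lemma~\ref{lem:log}.

Thus $|\Phi'|$ decays geometrically on each piece, starting from the end where it is largest. That end is finite because $\Phi'(-\infty)=0$. The integral of $|\Phi'|$ over the piece is at most twice its integral over a subinterval of length at most $\Lambda$. By H\"older's inequality,
\[
|g(x')-g(x)|^\nu\le C\int_{-\infty}^0|\Phi'|^\nu\diff z=C\int_0^1|\varphi'(r)|^\nu r^{\nu-1}\diff r.
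\]
Integrating over $x'$ and substituting $\zeta=x+r(x'-x)$ gives
\[
\int|g(x')-g(x)|^\nu\diff x'\le C\int|\nabla g(\zeta)|^\nu|\zeta-x|^\nu\int_{|\zeta-x|/\sqrt\nu}^\infty r^{-\nu-1}\diff r\diff\zeta\le C'\int|\nabla g|^\nu.
\]
Hence $|g(x)|\le C\|g\|_{W^{1,\nu}}$. Since $kq\ge\nu$, the space $W^{k,q}([0,1]^\nu)$ embeds in $W^{1,\nu}([0,1]^\nu)$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\mathcal G$ be an elementary model with $p$ parameters. Almost every $(x_1,\dots,x_n)$ has the following property. If $g_j\in\mathcal G$ and a nonempty set $S$ of indices satisfy $\|g_j\|_{k,q}/\min_{i\in S}|g_j(x_i)|\to0$, then $|S|\le p/c$.
\end{lemma}

\begin{proof}
After rescaling, $\|g_j\|_{k,q}\to0$ and $|g_j(x_i)|\ge1$ for $i\in S$. Along a subsequence, the sets $A_j=\{x\in\Omega:|g_j(x)|\ge1\}$ have a Hausdorff limit $A$. It contains $x_i$ for $i\in S$, and it is definable by (F2).

We show that $\dim A\le J-c$. Otherwise, for some projection $\pi$ onto $J-\nu$ coordinates, $\pi(A)$ contains an open cube $U$. Fix $\delta>0$. For large $j$, the set $E_0=U\setminus\pi(A_j)$ contains no cube of side $\delta$. Let $E_l$ consist of the points of $E_{l-1}$ from which the segment of length $\delta$ in the $l$th coordinate direction stays in $E_{l-1}$. Then $E_{J-\nu}=\emptyset$. These sets vary in definable families, so each line meets them in a number of intervals that is bounded independently of $j$ and $\delta$. Therefore $\vol E_{l-1}\le\vol E_l+C\delta$, and $\vol E_0\le CJ\delta$. Taking $\delta$ small, we get $\vol\pi(A_j)\ge\vol(U)/2$ for large $j$. By Lemma~\ref{lem:fiber}, the restriction of $g_j$ to each fiber over $\pi(A_j)$ has Sobolev norm at least $1/C$. Fubini's theorem now contradicts $\|g_j\|_{k,q}\to0$.

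By (F2), the possible limits $A$ of dimension at most $J-c$ lie in a definable family of sets of dimension at most $J-c$, with an index set of dimension at most $p$. The $|S|$-tuples of points that lie in a common member of this family form a definable set of dimension at most $p+|S|(J-c)$. If $|S|>p/c$, this is a null subset of $\Omega^{|S|}$. There are only finitely many $S$, so the lemma follows.
\end{proof}

Apply Lemma~\ref{lem:count} to $\mathcal F$ with $n=\lfloor W/c\rfloor+1$. For almost every set $X$ of $n$ points, the function $a\equiv1$ cannot be approximated on $X$ by members of $\mathcal F$ with norm tending to zero. Hence $s\le W/c$. \qed

\subsection{Proof of Theorem~\ref{thm:capacity}(ii) and (iii)}\label{supp:lower}

It suffices to construct $C^k(\Omega)$-limits of MLPs. We may therefore replace $j$ units of a layer by the powers $z,z^2,\dots,z^j$ of a common pre-activation $z$. Indeed, choose $b$ at which no derivative of $\sigma$ vanishes. The $i$th finite difference of $\sigma(b),\sigma(b+\varepsilon z),\dots,\sigma(b+j\varepsilon z)$, divided by $\varepsilon^i\sigma^{(i)}(b)$, tends to $z^i$ locally in $C^k$. In particular, linear units are available.

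Fix $X$ and $a:X\to\R$. Choose linearly independent linear forms $t_1,\dots,t_c$ on $\R^J$, each of which is injective on $X$.

\begin{lemma}\label{lem:spike}
Let $u^\delta,u:\R^J\to\R^c$ be smooth, with $u^\delta\to u$ locally in $C^k$ as $\delta\to0$. Suppose that the derivative of $u$ has rank $c$ at every zero of $u$ in $\Omega$. For every Schwartz function $\Psi$ on $\R^c$, the functions $\Psi(u^\delta/\delta)$ tend to $0$ in $\|\cdot\|_{k,q}$, and at every point where $u\ne0$.
\end{lemma}

\begin{proof}
The rank condition and compactness give $\vol\{x\in\Omega:|u^\delta(x)|\le r\}\le Cr^c$ for all $r>0$ and small $\delta$. The derivatives of $\Psi(u^\delta/\delta)$ of order at most $k$ are bounded by $C\delta^{-k}(1+|u^\delta|/\delta)^{-c-1}$. Hence the $q$th power of the norm is $O(\delta^{c-kq})$. The pointwise statement is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}(iii)]
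Let $d=\lfloor L/(2c)\rfloor$, and suppose that $a$ has at most $(L-1)d$ nonzero values. Split its support into at most $L$ groups of at most $d$ points, with $a$ of one sign on each group. For a group $G$, choose $A\in\R$ and numbers $\omega_x$ such that $A\sigma(-\omega_x^2)=a(x)$ for $x\in G$. Let $P$ be the polynomial of degree less than $|G|$ with $P(t_1(x))=\omega_x$ on $G$, and put
\[
u_\alpha=\prod_{x\in G}(t_\alpha-t_\alpha(x))\quad(\alpha=1,\dots,c),\qquad u^\delta=u+(\delta P(t_1),0,\dots,0).
\]
The zeros of each product are simple, so Lemma~\ref{lem:spike} applies. The function $A\sigma(-|u^\delta|^2/\delta^2)$ equals $a$ on $G$. It tends to $0$ in norm and on $X\setminus G$.

The first layer supplies the powers of $t_1,\dots,t_c$ up to degree $2d$, and $|u^\delta|^2$ is an affine function of them. Each group thus needs one unit of the second layer. Any later layers pass on the sum through a linear unit.
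\end{proof}

For (ii), almost every weight has to store one number. The next lemma achieves this.

\begin{lemma}\label{lem:memory}
Let $R\ge2$, let $d$ be a positive multiple of $2c$, and put $N=(R-1)d^2/c$. Let $\tau_1<\dots<\tau_N$ and $V\in\R^{c\times N}$. Consider networks $p=(p_1,\dots,p_c):\R\to\R^c$ with $R$ hidden layers. Each layer has $d$ sigmoid units and $c+1$ linear units, and each layer but the last has one additional sigmoid unit. There are such networks $p^v$, with weights depending smoothly on $v$ in an open subset of $\R^{c\times N}$, such that
\[
v\mapsto(p^v_\alpha(\tau_i))_{\alpha,i}
\]
takes the value $V$ at a point $v_0$ where its derivative is invertible. Moreover, $p_1^{v_0}$ is not constant.
\end{lemma}

\begin{proof}
\emph{Layout.} By an affine change of the outputs, we may assume that $V\in[1/3,2/3]^{c\times N}$. Let $v$ range over $[1/4,3/4]^{c\times N}$. All estimates below are uniform on this box. Append a point $\tau_{N+1}>\tau_N$.

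Split $\{1,\dots,N\}$ into consecutive ranges $\Xi_2<\dots<\Xi_R$ of equal size, and split each range into $d/c$ consecutive blocks of size $d$. Assign to each block of $\Xi_l$ a total of $c$ sigmoid units of layer $l$, one for each output. Let $\Xi_{>l}$ be the set of indices to the right of $\Xi_l$, including $N+1$, and let $\Xi_{>1}$ be the set of all indices.

The linear units carry the input $t$ and the $c$ partial sums of the outputs. The additional unit of layer $l$ is a gate. For now, we let it equal $0$ at $\tau_i$ for $i\in\Xi_{>l}$, and $1$ at the other $\tau_i$.

\emph{A sign property.} The $d$ sigmoid units $\psi=(\psi_1,\dots,\psi_d)$ of layer $l$ will have the form
\begin{equation}\label{eq:unit}
\psi_j=\sigma(I_j-K_j\Pi_j).
\end{equation}
Here $I_j$ and $\Pi_j$ are affine functions of the preceding layer, $\Pi_j(\tau_i)$ is positive and strictly increasing for $i\in\Xi_{>l}$, and $K_j$ is a large constant. In the first layer, take $I_j=0$ and $\Pi_j=t-\tau_1+1$.

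Write $\Delta\psi(i)=\psi(\tau_i)-\psi(\tau_{i+1})$. If $K_1,\dots,K_d$ are chosen in turn and large enough, then
\begin{equation}\label{eq:sign}
\det[\Delta\psi(i_1),\dots,\Delta\psi(i_d)]\text{ has the same nonzero sign for all }i_1<\dots<i_d\le N\text{ in }\Xi_{>l}.
\end{equation}
To see this, let $K_j\to\infty$. On $\Xi_{>l}$ we have $\psi_j(\tau_{i+1})/\psi_j(\tau_i)\to0$. Thus $\Delta\psi_j(i)>0$, and $\Delta\psi_j(i')/\Delta\psi_j(i)\to0$ for $i'>i$. Expand a $j\times j$ minor of the first $j$ rows along row $j$. The term from the first column dominates, so \eqref{eq:sign} follows by induction on $j$.

\emph{The next layer.} Consider the unit of layer $l+1$ assigned to the block $\mathcal B=\{b+1,\dots,b+d\}$ and the output $\alpha$. With $\psi$ denoting the units of layer $l$, put
\[
\Pi(t)=\pm\det[\Delta\psi(b+1),\dots,\Delta\psi(b+d-1),\ \psi(t)-\psi(\tau_{b+1})].
\]
This function is affine in $\psi$ and vanishes at $\tau_i$ for $i\in\mathcal B$. By \eqref{eq:sign}, the differences $\Pi(\tau_i)-\Pi(\tau_{i+1})$ have one sign for $i\ge b+d$. Since $d-1$ is odd, they have the opposite sign for $i\le b$ in $\Xi_{>l}$. For the appropriate choice of $\pm$, the values $\Pi(\tau_i)$ are therefore positive on $\Xi_{>l}\setminus\mathcal B$ and strictly increasing to the right of $\mathcal B$. Add a large multiple of the gate to $\Pi$, so that it is positive at all indices outside $\mathcal B$.

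Also by \eqref{eq:sign}, the vectors $\psi(\tau_i)$ with $i\in\mathcal B$ are affinely independent. Let $I$ be the affine function of $\psi$, with coefficients of least norm, such that $I(\tau_i)=\sigma^{-1}(v_{\alpha,i})$ on $\mathcal B$. Both $I$ and $\Pi$ depend smoothly on $v$. The unit $\sigma(I-K\Pi)$ has the form \eqref{eq:unit}, and it equals $v_{\alpha,i}$ at $\tau_i$ for $i\in\mathcal B$. At every other $\tau_i$, it tends to $0$ together with its $v$-derivative as $K\to\infty$. This completes the induction over the layers.

\emph{Conclusion.} Let $p_\alpha^v$ be the sum of the units assigned to output $\alpha$. If all the constants $K$ are chosen large enough in turn, the map $v\mapsto(p_\alpha^v(\tau_i))$ is as close as we wish to the identity in $C^1$, and $p_1^v(\tau_{N+1})$ is as close as we wish to $0$. Both statements persist when the gates are replaced by sufficiently steep sigmoids of $t$. The contraction principle gives $v_0$. Finally, $p_1^{v_0}(\tau_1)\ge1/3>p_1^{v_0}(\tau_{N+1})$.
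\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}(ii)]
Take $R=Q-2$, and let $d$ be the largest multiple of $2c$ not exceeding $L-c-2$. Then $d\ge L-3c-1$. Suppose that $a$ has at most $N=(R-1)d^2/c$ nonzero values. Let the $\tau_i$ be the values $t_1(x_i)$ at the points $x_i$ of its support, completed to $N$ values by dummy values outside $t_1(\Omega)$. All targets at dummy values are $0$.

Apply Lemma~\ref{lem:memory} with $V_{1,i}=0$ and $V_{\alpha,i}=-t_\alpha(x_i)$ for $\alpha\ge2$, and put
\[
u_1=p_1^v(t_1)+\kappa\sigma(t_1+\beta),\qquad u_\alpha=t_\alpha+p_\alpha^v(t_1)\quad(\alpha\ge2).
\]
These are affine functions of layer $R$ of a network of width $L$. Indeed, $t_\alpha$ is included in the $\alpha$th partial sum from the start, and $\sigma(t_1+\beta)$ takes the place of the gate in layer $R$. For fixed $\beta$, the implicit function theorem gives a smooth $v=v(\kappa,\xi)$, for small $\kappa\in\R$ and $\xi\in\R^N$, such that
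\[
u(x_i)=(\xi_i,0,\dots,0).
\]

\emph{Making the zeros simple.} Let $\xi=0$, and regard $u_1=u_1(t;\kappa)$ as a function of $t=t_1$. The quotient $\tilde u(t;\kappa)=u_1(t;\kappa)/\prod_i(t-\tau_i)$ is smooth. The function $\tilde u(\cdot\,;0)$ is analytic and not identically zero, so it has finitely many zeros in $t_1(\Omega)$. Moreover,
\[
\partial_\kappa u_1(t;0)=\sigma(t+\beta)-\sum_i\ell_i(t)\sigma(\tau_i+\beta),
\]
where the smooth functions $\ell_i$ do not depend on $\beta$. For distinct $t$, the functions $\beta\mapsto\sigma(t+\beta)$ and $\beta\mapsto\sigma'(t+\beta)$ are linearly independent, as their complex poles show. Hence, for each $t$, the analytic function $\beta\mapsto\partial_\kappa\tilde u(t;0)$ is not identically zero.

Choose $\beta$ so that $\partial_\kappa\tilde u(t;0)\ne0$ at every zero of $\tilde u(\cdot\,;0)$ in $t_1(\Omega)$. By Sard's theorem, for almost every small $\kappa$ all zeros of $\tilde u(\cdot\,;\kappa)$ in $t_1(\Omega)$ are simple. For small $\kappa\ne0$, none of them lies in the finite set $t_1(X)$. Fix such a $\kappa$. Then $u_1$ has only simple zeros in $t_1(\Omega)$, and it is nonzero at the points of $X$ where $a=0$. The derivative of $u$ is triangular in $(t_1,\dots,t_c)$, so it has rank $c$ at every zero of $u$ in $\Omega$.

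\emph{Setting the heights.} The function $\chi(z)=2\sigma(-2z)-\sigma(-z)$ takes both signs on $[0,\infty)$. For large $A$, there are thus numbers $\omega_i$ with $A\chi(\omega_i^2)=a(x_i)$. Let $u^\delta$ correspond to $\xi_i=\delta\omega_i$. Then $A\chi(|u^\delta|^2/\delta^2)$ equals $a$ on the support of $a$. By Lemma~\ref{lem:spike}, it tends to $0$ in norm and on the rest of $X$. Layer $Q-1$ computes the squares with $2c$ units, and layer $Q$ computes $\chi$ with two units.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:breakdown}}\label{supp:breakdown}

\begin{proof}[Proof of (i)]
Since $m\le n-h+s$, some set $I$ of $h$ samples contains at most $s$ replaced ones. Define $a$ to be the response at those replaced samples, and $0$ at all other covariates. This is possible because the covariates are distinct. Approximating $a$ by members of $\mathcal F$ with norm tending to zero gives $\inf\mathcal L\le(2n)^{-1}\sum_iy_i^2$.
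\end{proof}

For (ii), we take a design of distinct points with three properties. It satisfies Lemma~\ref{lem:count} for $\mathcal F$. It satisfies that lemma for the elementary model $\{f-P:f\in\mathcal F,\ P\in\mathcal P\}$, which has $W+D$ parameters. Finally, no nonzero element of $\mathcal P$ vanishes at $D$ of its points. Almost every design has these properties.

\begin{proof}[Proof of the lower bound in (ii)]
Let $m\le n-h+s$, and suppose that $\eta$-minimizers $f_j$ for datasets $\widetilde Z_j^{(m)}$ satisfy $\|f_j\|_{k,q}\to\infty$. By (i), their objective values are bounded. Along a subsequence, they retain a common set $S_0$ of at least $h-m$ unreplaced samples, and the $f_j$ are bounded at these samples.

Put $g_j=f_j/\|f_j\|_{k,q}$. Then $C_{k,q}(g_j)\to0$. By (F1), a further subsequence converges in $\|\cdot\|_{k,q}$ to some $P\in\mathcal P$ of norm one. For $i\in S_0$ we have $(g_j-P)(x_i)\to-P(x_i)$, and this limit is nonzero for all but at most $D-1$ indices. Lemma~\ref{lem:count} gives
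\[
h-m-(D-1)\le\lfloor(W+D)/c\rfloor,
\]
which is the assertion.
\end{proof}

\begin{proof}[Proof of the upper bound in (ii)]
First let $m=(h-s)_+$, and set $m$ responses equal to $M$. Choose $h-m\le s$ other samples, and add to the constant $M$ spikes of heights $y_i-M$ at their covariates. The objective can be made smaller than $\eta$ while the norm exceeds $M-1$. Letting $M\to\infty$ gives $n\mathcal E\le(h-s)_+$.

Next put $\bar s=\lfloor W/c\rfloor$ and $m=n-h+\bar s+1$. We may assume $m\le n$, since otherwise the preceding bound is smaller. Set the responses equal to $M$ on a set $O$ of $m$ indices. Suppose that $\eta$-minimizers $f_M$ have bounded norm along a sequence $M\to\infty$.

Along a subsequence, the retained set $I$ is fixed. Since $\mathcal L(f_M)=O(M^2)$, we may also assume that $(f_M(x_i)/M)_{i\in I}$ converges to a vector $v$. By Lemma~\ref{lem:count}, $v$ has at most $\bar s$ nonzero entries. Let $z\in\R^I$ be the indicator of $O\cap I$. Compare $f_M$ with $af_M+bM$, and divide the objective values by $M^2$. The penalties are bounded, so in the limit
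\[
\|z-v\|_2\le\|z-av-b\bs 1\|_2\qquad\text{for all }a,b\in\R.
\]
Thus $z-v$ is orthogonal to $v$ and to $\bs1$. The first relation gives $\|v\|_2^2=\langle z,v\rangle\le\sqrt{\bar s}\,\|v\|_2$. The second then gives
\[
|O\cap I|=\sum_{i\in I}v_i\le\sqrt{\bar s}\,\|v\|_2\le\bar s.
\]
This contradicts $|O\cap I|\ge m-(n-h)=\bar s+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:consistency}}\label{supp:consistency}

Put $m=\lfloor L_n/(4c)\rfloor$. We first form $m$ spikes with $2cm$ units of the first layer and two of the second. Take $X$, $a$ and $t_1,\dots,t_c$ as in Supplement~\ref{supp:lower}. The bump $b(t)=\varsigma(t/\delta+1)-\varsigma(t/\delta)$ is supported in $[-\delta,\delta]$ and satisfies $0\le b\le b(0)=1$. Let $G$ be the set where $a>0$, and choose $A$ and $\mu_x\in(0,1]$ with $A\varsigma(\mu_x)=a(x)$ on $G$. For small $\delta$, the function
\[
A\,\varsigma\Big(\sum_{x\in G}\mu_xb(t_1-t_1(x))+\sum_{\alpha=2}^c\sum_{x\in G}b(t_\alpha-t_\alpha(x))-(c-1)\Big)
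\]
equals $a$ on $G$ and $0$ on $X\setminus G$. It vanishes unless a bump is active in each of the $c$ directions, so the $q$th power of its norm is $O(\delta^{c-kq})$. The second unit treats the negative values of $a$ in the same way.

By \citet{Hornik}, there are networks $f_n$ with one hidden layer of $\lfloor L_n/2\rfloor$ units such that $f_n\to f_*$ in $C^k(\Omega)$. The third unit of the second layer, used as a linear unit, adds $f_n$ to the spikes.

Let $T$ be the set of covariates of the replaced samples, and let $I$ index the unreplaced samples with $x_i\notin T$. Almost surely, $|I|\ge n-2m$. Compare $\hat f$ with the sum of $f_n$ and spikes that reproduce the values of $\hat f$ on $T$. The losses at covariates in $T$ cancel, which leaves
\[
\frac1{2n}\sum_{i\in I}\{y_i-\hat f(x_i)\}^2+\lambda_nC_{k,q}(\hat f)
\le\frac1{2n}\sum_{i\in I}\{y_i-f_n(x_i)\}^2+\lambda_nC_{k,q}(f_n)+\eta_n.
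\]

Let $\bar f$ be $\hat f$ clipped to $[-B-1,B+1]$. Replacing $\hat f$ by $\bar f$ does not increase the first sum. Extending both sums to all $n$ inliers then costs $O(m/n)=o(1)$. The networks have pseudo-dimension $O(L_n\log L_n)=o(n)$ \citep{BHLM}, so the empirical risks of their clipped versions converge uniformly to the population risks. Hence there are $\rho_n\to0$ and events of probability tending to one, both independent of $\lambda_n$ and of the contamination, on which
\[
\tfrac12\mathbb E_x\{\bar f(x)-f_*(x)\}^2+\lambda_nC_{k,q}(\hat f)\le\lambda_nC_{k,q}(f_n)+\eta_n+\rho_n=O(\lambda_n).
\]

Any sequence $\hat f$ satisfying these inequalities has bounded variation $C_{k,q}$. Since $|f_*|\le B$, it also converges to $f_*$ in measure. By (F1), we can write $\hat f=P+g$ with $P\in\mathcal P$ and $\|g\|_{k,q}$ bounded. The polynomials $P$ are then bounded in measure, and hence bounded. By Rellich's theorem the sequence is precompact in $L^q(\Omega)$, so it converges to $f_*$ in $L^q(\Omega)$. As this holds for every such sequence, the convergence is uniform. \qed

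\end{document}
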